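\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xhdr}[1]{\paragraph*{\bf #1.}}

\begin{document}
\title{Inconsistent Preferences and Adaptive Feeds:\\
When Engagement Optimization Fails, and by How Much}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kleinberg, Mullainathan and Raghavan describe content by its moreishness $p$,
span $q$ and value $v$. They prove that engagement and utility can have
different maximizers for only two reasons, and they bound the resulting loss
when moreishness is low and value is nearly constant. Their conditions for
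misalignment are necessary conditions, and their platform never changes its
content during a session.

We let the platform use any adaptive feed, informed by a signal of whether the
user still wants content. Suppose that the utility-maximizing content has $p>0$
and $\kappa p\ge q$, where $\kappa$ is the largest likelihood ratio of the
signal. We show that engagement and utility are then misaligned \emph{if and
only if} the available content varies in moreishness, or some of it has higher
span and lower value than the utility-maximizing content. The threshold
$\kappa p\ge q$ is best possible. We also strengthen the loss bound: ours
depends on the spread of moreishness rather than its level, holds for adaptive
feeds with any signal, and is tight in the original model. Finally, we compute
the loss exactly when the signal reveals the user's state and, under two
nondegeneracy conditions, for every informative signal in the limit of long
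sessions.
\end{abstract}

\section{Introduction}

Suppose you open a video site to learn how to fix a leaking tap. Of everything
the site could show you, repair videos are the most useful, and a steady supply
of them would also keep you there the longest. So a platform that measures your
time and a platform that measures your welfare agree about the best content.
But at some point you have learned what you came for, and you are only
lingering. From then on the videos differ only in how hard they are to put
down. The first platform now wants the hardest and the second wants the
easiest. They agreed about the content, and they still disagree about the feed.

Kleinberg, Mullainathan and Raghavan~\cite{kmr}, henceforth KMR, introduced a
model in which such conflicts can be studied. An item has a
\emph{moreishness} $p$, the chance that it triggers an impulse to continue; a
\emph{span} $q$, the chance that the user still wants content afterwards; and a
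\emph{value} $v$. The platform picks one point from a set $\M$ of such triples,
the \emph{content manifold}, and serves it for the whole session. Let $\omega_S$
and $\omega_T$ be the points that maximize expected utility $g_S$ and expected
engagement $g_T$. KMR's characterization has two parts.
\begin{itemize}
\item (Their Theorem 4.1.) If $\omega_S$ and $\omega_T$ disagree strictly in
both objectives, then either $p_T>p_S$, or $q_T>q_S$ and $v_T<v_S$.
\item (Their Theorem 4.2.) If $p\le\alpha$ and $|v-v_0|<\beta$ throughout $\M$,
then
\begin{equation}\label{eq:kmr}
g_S(\omega_S)-g_S(\omega_T)\le 2\beta\, g_T(\omega_S)
+(v_0+\beta)\frac{\alpha}{1-\alpha}.
\end{equation}
\end{itemize}
Both results assume that content is i.i.d.\ and is not dynamically updated. KMR
leave the removal of these assumptions to future work.

\xhdr{The present work: Engagement and utility when the feed adapts}
We remove both assumptions. The platform may randomize, vary its content over
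time, and react to a signal of whether the user is done. The user knows the
platform's rule and stops optimally whenever impulse permits. We prove three
kinds of results.

First, we obtain necessary and sufficient conditions
(Theorem~\ref{thm:main}). For every signal, misalignment implies that
moreishness varies over $\M$, or that some item has higher span and lower value
than $\omega_S$. The converse holds if the maximizers of $g_S$ have $p>0$ and
$\kappa p\ge q$, where $\kappa$ is the largest likelihood ratio of the signal.
Given $p>0$, this covers every informative Gaussian signal, however noisy, and
it covers a platform with no signal when $p\ge q$. The threshold cannot be
lowered. The main step holds for every signal: if any feed maximizes both
objectives, then so does a feed that repeats a single item.

Second, we sharpen~\eqref{eq:kmr} (Theorem~\ref{thm:bound}). The quantity
$\alpha/(1-\alpha)$ is replaced by the range of $p/(1-p)$ over $\M$, and the
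other factors can only decrease. The new bound is tight in KMR's own setting,
and it remains valid for every larger class of feeds.

Third, we determine the loss on individual manifolds. We do this when the
signal reveals the user's state (Theorem~\ref{thm:exact}), and for any
informative signal in a nondegenerate long-session limit
(Theorem~\ref{thm:long}). In that limit the loss is the sum of one term for each
of KMR's two reasons, capped at the total utility available.

Below the threshold our characterization is not complete. There we give a
necessary test and, under an additional participation condition, a sufficient
one. The two coincide when all content has the same span.

\xhdr{Implications}
A comparison of fixed content distributions can show complete agreement between
engagement and utility, even though optimizing engagement over feeds would leave
the user with nothing. Section~\ref{sec:examples} gives two examples. In both,
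the harm comes from content that neither objective would select on its own.

\section{A Model of Adaptive Feeds}

\subsection{The user}

An item is a triple $\omega=(p,q,v)$ in a compact set
$\M\subset[0,1)^2\times[0,\infty)$. At step $t=0,1,\dots$ the user is either
\emph{interested} ($I_t=1$) or \emph{done} ($I_t=0$), and $I_0=1$. Consuming
$\omega_t=(p_t,q_t,v_t)$ yields expected net utility $I_tv_t-W$, where $W>0$ is
the outside option. Two independent events follow.
\begin{itemize}
\item An interested user remains interested with probability $q_t$. A user who
is done remains done.
\item With probability $p_t$ the impulsive system 1 is \emph{hooked}, and the
user consumes the next item automatically.
\end{itemize}
If the user is not hooked, the forward-looking system 2 decides whether to
leave, before seeing the next item. It knows the user's state, maximizes expected
remaining utility, and stays when indifferent. This is the user of~\cite{kmr}.

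\subsection{The platform}

After step $t$, and before system 2 decides, both parties see a signal
$X_{t+1}$. It is drawn independently from a distribution $\nu_{I_{t+1}}$, and
might represent dwell time or a like. We measure its strength by
\[
\kappa\triangleq\sup\{\nu_0(E)/\nu_1(E):\nu_0(E)>0\}\in[1,\infty].
\]
There is \emph{no signal} if $\nu_0=\nu_1$, in which case $\kappa=1$. Otherwise
the signal is \emph{informative}. It is \emph{revealing} if $\nu_0$ and $\nu_1$
are mutually singular. Two Gaussians with a common variance and different means
have $\kappa=\infty$.

A \emph{feed} $\pi$ is a measurable rule for drawing the next item, together with
a label, given all earlier items, labels and signals. Labels are visible to the
user and have no effect on payoffs; they let the platform announce a coin toss.
The platform commits to its feed, and the user knows it. What remains of a feed
after any history is again a feed.

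Let $T(\pi)$ and $S(\pi)$ be the expected session length and utility of an
interested user who consumes the first item. Let $H(\pi)$ be the expected
length for a user who consumes the first item while already done. Such a user
leaves as soon as possible. Hence $H(\pi)\in[h_-,h_+]$, where
$h_\pm\triangleq1/(1-p_\pm)$ and $p_-,p_+$ are the least and greatest
moreishness on $\M$.

Suppose the first item $(p,q,v)$ and the first label are deterministic. Write
$\pi_x$ for the continuation after signal $x$, and put
$\eta=\int H(\pi_x)\,d\nu_0$. Then
\begin{equation}\label{eq:rec}
\begin{aligned}
H(\pi)&=1+p\eta,\\
T(\pi)&=1+q\int\chi_xT(\pi_x)\,d\nu_1+(1-q)p\eta,\\
S(\pi)&=v-W+q\int\chi_xS(\pi_x)\,d\nu_1-W(1-q)p\eta,
\end{aligned}
\end{equation}
where $\chi_x=1$ if $S(\pi_x)\ge0$ and $\chi_x=p$ otherwise. For a general feed
we average over the first item and label. In particular, a \emph{lottery} between
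feeds, with the outcome announced in the first label, averages their values of
$T$ and $S$.

Call the user \emph{steady} if they stay for as long as they are interested. If
steady behavior has nonnegative continuation utility at every history that an
interested user can reach, then the user is steady. Indeed, those utilities then
solve the last line of~\eqref{eq:rec}, which is a contraction because
$\max_\M q<1$.

A feed is \emph{accepted} if $S(\pi)\ge0$; otherwise the user does not visit. Put
\[
S^*\triangleq\sup_\pi S(\pi),\qquad
T^*\triangleq\sup\{T(\pi):\pi\text{ accepted}\}.
\]
We call $\M$ \emph{aligned} if some feed attains both $S^*$ and $T^*$, and
\emph{misaligned} otherwise. On a misaligned manifold, any maximizers of the two
objectives disagree strictly in both, as in KMR's Theorem 4.1.

Finally, for an item $\omega=(p,q,v)$ and a number $h$, define
$g=(g_T,g_S)$ by
\[
g_T(\omega,h)\triangleq\frac1{1-q}+ph,\qquad
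g_S(\omega,h)\triangleq\frac{v-W}{1-q}-Wph.
\]
When $h$ is omitted it equals $1/(1-p)$, which gives KMR's functions. The
\emph{constant feed} at $\omega$ always shows $\omega$. It is accepted exactly
when $g_S(\omega)\ge0$, and then $(T,S)=g(\omega)$. Thus KMR's optimization is
the restriction of ours to constant feeds. Like them, we assume that
$g_S(\omega)>0$ for some $\omega\in\M$.

\section{Optimization over Feeds: Basic Results}

\subsection{Three tools}

We begin by confining the payoffs of all feeds to a region of the plane. Let $K$
be the convex hull of $\{g(\omega,h):\omega\in\M,\ h\in[h_-,h_+]\}$. This set is
compact.

\begin{lemma}\label{lem:hull}
For every feed $\pi$ there is $m\in(0,1]$ with $(T(\pi),S(\pi))\in mK$.
\end{lemma}
\begin{proof}
Let $J$ be the set of steps at which the user consumes while interested. For
$t\in J$, let $\eta_t\in[h_-,h_+]$ be the quantity $\eta$ of~\eqref{eq:rec} at
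that step. Unrolling~\eqref{eq:rec} gives
\begin{equation}\label{eq:occ}
(T(\pi),S(\pi))=\E\sum_{t\in J}(1-q_t)\,g(\omega_t,\eta_t).
\end{equation}
The total weight $m=\E\sum_{t\in J}(1-q_t)$ is the probability that the user
becomes done during the session, so it lies in $(0,1]$.
\end{proof}

Next, a platform can spend any surplus that the user has on a feed that the user
would otherwise refuse.

\begin{lemma}\label{lem:slack}
Suppose some feed $\pi'$ has $T(\pi')>T^*$. Then $S(\pi_n)\to0$ for every
sequence of accepted feeds with $T(\pi_n)\to T^*$.
\end{lemma}
\begin{proof}
Otherwise $S(\pi_n)\ge\delta>0$ along a subsequence. For a fixed small $\eps>0$,
the lotteries with weight $1-\eps$ on $\pi_n$ and $\eps$ on $\pi'$ are then
accepted. Their engagement tends to $(1-\eps)T^*+\eps T(\pi')>T^*$, a
contradiction.
\end{proof}

The third tool is the standard performance-difference identity
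(see~\cite{kl}), written for our setting.

\begin{lemma}\label{lem:tel}
For any $V_0,V_1\in\mathbb R^2$, define
\begin{align*}
A_1(\omega)&=(1,v-W)-(1-q)V_1+(1-q)pV_0,\\
A_0(\omega)&=(1,-W)-(1-p)V_0.
\end{align*}
Under any feed, the expected length and utility of steady behavior equal
$V_1+\E\sum_tA_{I_t}(\omega_t)$, where the sum runs over consumed items.
\end{lemma}
\begin{proof}
Let $\Phi_t=V_{I_t}$ if item $t$ is consumed, and $\Phi_t=0$ otherwise. At a
consumed item, $A_{I_t}(\omega_t)$ is the conditional expectation of
$(1,I_tv_t-W)+\Phi_{t+1}-\Phi_t$. The session has finite expected length, so we
may sum over $t$, and the sum telescopes.
\end{proof}

\subsection{Two illustrative examples}\label{sec:examples}

In both examples $W=1$, and a single point is the unique maximizer of both $g_T$
and $g_S$. So there is no misalignment among constant feeds.

\xhdr{Example 1: No signal}
Let $\M$ consist of $\omega_1=(0.5,0.5,1.55)$ and $\omega_2=(0.65,0,2.9)$. Then
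$g(\omega_1)=(3,\frac1{10})$ and $g(\omega_2)=(\frac{20}7,\frac3{70})$. By
Lemma~\ref{lem:hull}, every feed has $T+S\le\max_\M v/(1-q)=3.1$, so
$T^*\le3.1$. But the feed that shows $\omega_1$ once and $\omega_2$ thereafter has
\[
T=1+\frac12\cdot\frac{20}7+\frac14\cdot\frac{20}7=\frac{22}7>3.1 .
\]
By Lemma~\ref{lem:slack}, the user's utility tends to zero as the platform
approaches maximum engagement.

\xhdr{Example 2: Constant value and a revealing signal}
Let $\M$ be the segment from $\omega_1=(0.9,0.99,1.8)$ to
$\omega_2=(0.99,0,1.8)$. Here $g(\omega_1)=(109,71)$ and $g_T(\omega_2)=100$.
Along the segment $g_T$ is convex and $g_S$ is decreasing, so $\omega_1$
maximizes both. However, $h_+=100$, and $g_T(\cdot,h_+)$ is maximized at
$\omega_1$, where $g(\omega_1,h_+)=(190,-10)$. By Theorem~\ref{thm:exact} below,
every engagement-maximizing feed gives utility $0$, although $S^*=71$.

\section{Optimization over Feeds: Structural Characterization}

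\subsection{When engagement and utility are misaligned}

Let $\omega_S=(p_S,q_S,v_S)$ maximize $g_S$ over $\M$, with ties broken toward
higher span.

\begin{theorem}\label{thm:main}
Consider the following two conditions on $\M$:
\begin{enumerate}
\item some item has $p\ne p_S$ (moreishness varies);
\item some item has $q>q_S$ and $v<v_S$ (higher span but lower value).
\end{enumerate}
\begin{itemize}
\item[(a)] For every signal, if $\M$ is misaligned then Condition 1 or 2 holds.
\item[(b)] Suppose every maximizer of $g_S$ has $p>0$ and $\kappa p\ge q$. Then
$\M$ is misaligned if and only if Condition 1 or 2 holds.
\item[(c)] The threshold is sharp. For every signal and every item $\omega$ with
$g_S(\omega)>0$ and $0<\kappa p<q$, there is an aligned manifold that has
$\omega_S=\omega$ and satisfies Condition 1.
\end{itemize}
\end{theorem}

The difficulty in (b) is that a feed might reconcile the two objectives by some
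elaborate schedule, or by inducing an interested user to leave. We first show
that this never helps. The idea is to restart an optimal feed after its first
item. Restarting cannot hurt either objective if the user is still interested,
and it moves the objectives in opposite directions if the user is done.

\begin{proposition}\label{prop:rigid}
For every signal, if $\M$ is aligned, then some constant feed attains both $S^*$
and $T^*$.
\end{proposition}
\begin{proof}
Let $\pi$ attain both. Since $S^*>0$, Lemma~\ref{lem:slack} shows that
\emph{every} feed, accepted or not, has $T\le T^*$. Every feed also has
$S\le S^*$. So almost every feed obtained by conditioning $\pi$ on its first item
and label attains both optima. We may therefore assume that these are
deterministic, with first item $\omega=(p,q,v)$.

Write $H=H(\pi)$ and take $\eta$ as in~\eqref{eq:rec}. Because
$\chi_xT(\pi_x)\le T^*$ and $\chi_xS(\pi_x)\le S^*$, we have
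\begin{equation}\label{eq:up}
T^*\le1+qT^*+(1-q)p\eta,\qquad S^*\le v-W+qS^*-W(1-q)p\eta .
\end{equation}
Now consider the feed that shows $\omega$ and then runs $\pi$ from its beginning.
An interested user stays after the first item, since $S^*>0$. This feed also has
$T\le T^*$ and $S\le S^*$, so
\begin{equation}\label{eq:down}
T^*\ge1+qT^*+(1-q)pH,\qquad S^*\ge v-W+qS^*-W(1-q)pH .
\end{equation}
The engagement inequalities in~\eqref{eq:up} and~\eqref{eq:down} give
$pH\le p\eta$. The utility inequalities give $pH\ge p\eta$. Hence
$H=1+p\eta=1+pH$, and so $p\eta=p/(1-p)$. Substituting into~\eqref{eq:up} yields
$T^*\le g_T(\omega)$ and $S^*\le g_S(\omega)$. Thus the constant feed at $\omega$
is accepted and attains both optima.
\end{proof}

It remains to decide when a constant feed is optimal for both objectives. Fix
$\omega^*=(p^*,q^*,v^*)\in\M$ and put $h^*=1/(1-p^*)$. Taking $V_1=g(\omega^*)$
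and $V_0=h^*(1,-W)$ in Lemma~\ref{lem:tel} gives
\begin{equation}\label{eq:adv}
A_1(\omega)=(1-q)\bigl(g(\omega,h^*)-g(\omega^*)\bigr),\qquad
A_0(\omega)=(p-p^*)h^*\,(1,-W).
\end{equation}
Say that $\omega^*$ \emph{passes the test up to} $Z\in[0,\infty]$ if, in both
coordinates,
\[
A_1(\omega)+zA_0(\omega)\le0
\qquad\text{for all $\omega\in\M$ and all finite $z\in[0,Z]$.}
\]
Here $z$ stands for the odds that the user is done. The coordinates of
$A_0(\omega)$ have opposite signs unless $p=p^*$, so passing up to $\infty$
forces moreishness to be constant. The relevant odds for an item are
\[
\bar z(\omega)\triangleq
\begin{cases}
0 & p=0,\\[2pt]
\dfrac{\kappa p(1-q)}{q-\kappa p} & p>0,\ \kappa p<q,\\[6pt]
\infty & p>0,\ \kappa p\ge q.
\end{cases}
\]

\begin{proposition}\label{prop:test}
The following hold for every signal.
\begin{itemize}
\item[(i)] If the constant feed at $\omega^*$ attains $S^*$ and $T^*$, then
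$\omega^*$ passes the test up to $\bar z(\omega^*)$.
\item[(ii)] Suppose $g_S(\omega,h_+)\ge0$ for all $\omega\in\M$. If $\omega^*$
passes the test up to $Z=\sup_\M\bar z$, then its constant feed attains $S^*$
and $T^*$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Fix $\omega\in\M$, an integer $n\ge0$, and a set $E$ of signals with
$\nu_0(E)>0$. Write $e_i=\nu_i(E)$. Modify the constant feed at step $n$ only: if
$X_1,\dots,X_n\in E$, show $\omega$ with probability $\eps$. At every decision of
an interested user, steady behavior has continuation utility $S^*+O(\eps)$. So
for small $\eps$ the user is steady.

Let $x_n$ be the probability that $X_1,\dots,X_n\in E$ and the user consumes item
$n$ while interested. Let $y_n$ be the same probability for consuming it while
done. Then $(x_0,y_0)=(1,0)$ and
\[
x_{k+1}=e_1q^*x_k,\qquad y_{k+1}=e_0p^*\bigl((1-q^*)x_k+y_k\bigr).
\]
By Lemma~\ref{lem:tel}, the modified feed has payoffs
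$g(\omega^*)+\eps(x_nA_1(\omega)+y_nA_0(\omega))$. It is accepted, so optimality
gives
\begin{equation}\label{eq:cone}
x_nA_1(\omega)+y_nA_0(\omega)\le0 .
\end{equation}

The case $n=0$ is the test at $z=0$, which is all we need if $p^*=0$. Assume
$p^*>0$, so that $y_1>0$. If $x_1=0$ for some $E$, then~\eqref{eq:cone} gives
$A_0\le0$, and the test holds for every $z$. Otherwise put $r=e_0/e_1$. The
ratios $z_k=y_k/x_k$ satisfy
\[
z_0=0,\qquad z_{k+1}=\frac{rp^*}{q^*}\,(1-q^*+z_k).
\]
They increase to $rp^*(1-q^*)/(q^*-rp^*)$ if $rp^*<q^*$, and to $\infty$
otherwise. Their supremum over $k$ and $E$ is therefore $\bar z(\omega^*)$. The
test is affine in $z$, so~\eqref{eq:cone} proves the claim.

(ii) Fix a feed. Formula~\eqref{eq:occ} also applies to steady behavior from any
history, and by hypothesis each of its terms has nonnegative utility. So the user
is steady. By Lemma~\ref{lem:tel}, it suffices to show that
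$\E\sum_tA_{I_t}(\omega_t)\le0$.

If $Z=\infty$ or $p_+=0$, then moreishness is constant. In that case $A_0=0$ and
$A_1\le0$, and we are finished. Otherwise $\kappa<\infty$ and
$d\nu_0/d\nu_1\le\kappa$. Let $z_t$ be the odds that $I_t=0$, given the items,
labels and signals so far and the fact that item $t$ is consumed. The draw of
$\omega_t$ does not change these odds. We have $z_0=0$, and $z_{t+1}=0$ if
$p_t=0$. If $p_t>0$ and $z_t\le Z$, Bayes' rule gives
\[
z_{t+1}\le\frac{\kappa p_t}{q_t}(1-q_t+Z)\le Z,
\]
where the last inequality is equivalent to $\bar z(\omega_t)\le Z$. So
$z_t\le Z$ for all $t$. The conditional expectation of the $t$-th term is then
$(A_1(\omega_t)+z_tA_0(\omega_t))/(1+z_t)\le0$.
\end{proof}

When $\omega$ has the same span as $\omega^*$, \eqref{eq:adv} simplifies to
\begin{equation}\label{eq:samespan}
A_1(\omega)+zA_0(\omega)=(0,\,v-v^*)+(1-q+z)(p-p^*)h^*\,(1,-W).
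\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Suppose both conditions fail. Then moreishness is constant, so $K$ is the
convex hull of the points $g(\omega)$. Since $g_S(\omega_S)>0$, we have $v_S>W$.
An item with $q>q_S$ would have $v\ge v_S$, and hence a larger $g_S$ than
$\omega_S$. So $q_S$ is the largest span, and $g(\omega_S)$ maximizes both
coordinates over $K$. By Lemma~\ref{lem:hull}, the constant feed at $\omega_S$
attains both optima.

(b) Suppose $\M$ is aligned. By Proposition~\ref{prop:rigid}, the constant feed
at some $\omega^*$ attains both optima. This item maximizes $g_S$, so
$\bar z(\omega^*)=\infty$. By Proposition~\ref{prop:test}(i), it passes the test
up to $\infty$. Hence moreishness is constant and Condition 1 fails. The first
coordinate of $A_1(\omega)\le0$ now says that $q\le q^*$ for every item. By our
tie-breaking rule $q_S=q^*$, so Condition 2 fails too. The other direction is
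part (a).

(c) Take $\M=\{\omega,(p-\eps,q,v-C\eps)\}$, with $C$ large and then $\eps>0$
small. Then $\omega$ is the unique maximizer of $g_S$. Both items have
$g_S(\cdot,h_+)>0$, by continuity, and $\sup_\M\bar z=\bar z(\omega)<\infty$.
By~\eqref{eq:samespan}, $\omega$ passes the test up to $\bar z(\omega)$ as soon as
$C\ge W(1-q+\bar z(\omega))/(1-p)$. Proposition~\ref{prop:test}(ii) shows that
$\M$ is aligned.
\end{proof}

\subsection{Weak signals and content of constant span}

Below the threshold, variation in moreishness is compatible with alignment. When
span is fixed, we can say exactly how much value has to accompany it.

\begin{corollary}\label{cor:span}
Suppose all items have the same span $q$ and satisfy $g_S(\omega,h_+)\ge0$, and
suppose $0<\kappa p_+<q$. Let $v^*$ be the highest value among items with
$p=p_+$. Then $\M$ is aligned if and only if every item satisfies
\[
v^*-v\ \ge\ \frac{Wq(1-q)}{(1-p_+)(q-\kappa p_+)}\,(p_+-p).
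\]
\end{corollary}
\begin{proof}
By~\eqref{eq:samespan}, only $\omega^*=(p_+,q,v^*)$ can pass the test at $z=0$.
This item maximizes $\bar z$. So by Propositions~\ref{prop:rigid}
and~\ref{prop:test}, $\M$ is aligned exactly when $\omega^*$ passes the test up
to $\bar z(\omega^*)$. The first coordinate of~\eqref{eq:samespan} is never
positive. The second is largest at $z=\bar z(\omega^*)$, where
$1-q+z=q(1-q)/(q-\kappa p_+)$. This gives the stated inequality.
\end{proof}

The required slope grows with the strength of the signal, and it diverges at the
threshold of Theorem~\ref{thm:main}.

\section{How Much Utility Engagement Optimization Can Lose}

\subsection{A tight guarantee}

Let $v_-$ and $v_+$ be the least and greatest values on $\M$. Put
$a_\pm=p_\pm/(1-p_\pm)$, and define the \emph{spread} of moreishness as
\[
\Delta\triangleq a_+-a_-=h_+-h_- .
\]

\begin{theorem}\label{thm:bound}
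Suppose $v_->W$. Fix any signal and any class $\Pi$ of feeds that contains the
constant feeds. Let $\pi_T$ maximize engagement among the accepted feeds in
$\Pi$, and put
\[
S_\Pi=\sup_{\pi\in\Pi}S(\pi),\qquad \ell=\frac{S_\Pi+Wa_-}{v_+-W}.
\]
Then
\begin{equation}\label{eq:tight}
S(\pi_T)\ge\max\bigl\{0,\ (v_--W)\max\{1,\ell-\Delta\}-Wa_+\bigr\},
\end{equation}
and in particular
\begin{equation}\label{eq:loss}
S_\Pi-S(\pi_T)\le(v_+-v_-)\,\ell+v_-\Delta .
\end{equation}
When $\Pi$ is the class of constant feeds, equality in~\eqref{eq:tight} is
attained for every choice of $p_\pm$, $v_\pm$ and $S_\Pi>0$ with $\ell\ge1$.
\end{theorem}
\begin{proof}
Let $b_+=\max_\M1/(1-q)$. Every generator $g(\omega,h)$ of $K$ has
$a_-\le ph\le a_+$, and therefore
\[
(v_--W)\,g_T(\omega,h)-v_-a_+\ \le\ g_S(\omega,h)\ \le\ (v_+-W)b_+-Wa_- .
\]
By Lemma~\ref{lem:hull} and $S_\Pi>0$, the right inequality gives $\ell\le b_+$.
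By the same lemma, the left inequality gives
$S(\pi_T)\ge(v_--W)T(\pi_T)-v_-a_+$.

If $(v_--W)b_+\ge Wa_+$, the constant feed at an item of largest span is
accepted. Then $T(\pi_T)\ge b_++a_-\ge\ell+a_-$, so
\[
S(\pi_T)\ge(v_--W)(\ell+a_-)-v_-a_+=(v_--W)(\ell-\Delta)-Wa_+ .
\]
If instead $(v_--W)b_+<Wa_+$, the right side is negative and the inequality holds
anyway. Subtracting it from $S_\Pi=(v_+-W)\ell-Wa_-$ gives~\eqref{eq:loss}. The
user can also leave at the first opportunity, which earns at least
$v_--Wh_+=(v_--W)-Wa_+$. Together with $S(\pi_T)\ge0$, this
proves~\eqref{eq:tight}.

For equality, let $b=\max\{1,\ \ell-\Delta,\ Wa_+/(v_--W)\}$, and let $\M$
consist of
\[
\omega_1=(p_-,\,1-1/\ell,\,v_+)\qquad\text{and}\qquad
\omega_2=(p_+,\,1-1/b,\,v_-).
\]
Then $g_S(\omega_1)=S_\Pi$, and $g_S(\omega_2)$ equals the right side
of~\eqref{eq:tight}, which lies in $[0,S_\Pi]$. Moreover
$g_T(\omega_2)=b+a_+\ge\ell+a_-=g_T(\omega_1)$, so $\omega_2$ maximizes
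engagement.
\end{proof}

For constant feeds, \eqref{eq:loss} improves~\eqref{eq:kmr} factor by factor:
\[
v_+-v_-\le2\beta,\qquad \ell\le\frac1{1-q_S}\le g_T(\omega_S),\qquad
v_-\le v_0+\beta,\qquad \Delta\le\frac{\alpha}{1-\alpha}.
\]
The assumption $v_->W$ loses nothing in this comparison. If it fails, then
$2\beta g_T(\omega_S)\ge g_S(\omega_S)$ and~\eqref{eq:kmr} is vacuous. The
hypothesis of low moreishness is no longer needed. For example, take $W=1$, $v=2$
and $p\in[0.90,0.91]$. Then~\eqref{eq:kmr} allows a loss above $20$,
while~\eqref{eq:loss} keeps it below $2.3$, even for adaptive feeds.

\subsection{The loss on a given manifold}

Theorem~\ref{thm:bound} is a worst case over manifolds. With a revealing signal,
we can compute the loss on each one.

\begin{theorem}\label{thm:exact}
Suppose the signal is revealing. Let $\omega^\circ$ maximize $g_T(\cdot,h_+)$ over
$\M$, with ties broken toward higher $g_S(\cdot,h_+)$. Then $S^*$ and $T^*$ are
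each attained, $S^*=\max_\M g_S(\cdot,h_-)$, and the highest utility of an
engagement-maximizing feed is
\[
\max\{0,\ g_S(\omega^\circ,h_+)\}.
\]
\end{theorem}
\begin{proof}
Let $K^+$ be the part of $K$ with nonnegative second coordinate. We first show
that every $P\in K^+$ is the payoff of a feed. Write $P$ as a finite convex
combination $\sum_i\lambda_ig(\omega_i,h_i)$ with $h_i\in\{h_-,h_+\}$. While the
user is interested, show $\omega_i$, labeled $i$, with probability
$c\lambda_i/(1-q_i)$, where $c$ is a normalizing constant. If the user becomes
done after label $i$, switch permanently to an item with $1/(1-p)=h_i$.

A steady user becomes done with probability $c$ at each step. While interested,
such a user therefore sees label $i$ an expected $\lambda_i/(1-q_i)$ times.
By~\eqref{eq:occ}, steady behavior has payoff $P$ from every history at which the
user is interested. Since $P\in K^+$, the user is indeed steady.

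Conversely, by Lemma~\ref{lem:hull}, the payoff of an accepted feed lies in
$mK^+$ for some $m\in(0,1]$. This gives the formula for $S^*$. It also shows that
the payoffs of engagement-maximizing feeds are exactly the rightmost points of
$K^+$.

The highest of the rightmost points of $K$ is $P^\circ=g(\omega^\circ,h_+)$. If
$P^\circ\in K^+$, we are finished. If not, all of $K^+$ lies strictly to the left
of $P^\circ$. A point of $K^+$ with positive utility can then be moved toward
$P^\circ$ within $K^+$, so it is not rightmost.
\end{proof}

Since $S^*\ge g_S(\omega^\circ,h_-)\ge g_S(\omega^\circ,h_+)+Wp_-\Delta$, a
revealing signal produces a loss of at least $\min\{S^*,Wp_-\Delta\}$ on every
manifold. If all content has the same value $v$, then~\eqref{eq:loss} bounds the
same loss by $\min\{S^*,v\Delta\}$. So in this case the spread controls the loss
from both sides.

When sessions are long, a weak signal is almost as useful to the platform as a
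revealing one. To make this precise, we slow the model down by a factor $L\ge1$:
\[
\M_L\triangleq\Bigl\{\Bigl(1-\frac{1-p}L,\ 1-\frac{1-q}L,\ v\Bigr):
(p,q,v)\in\M\Bigr\}.
\]
Write $S_L^*$ and $T_L^*$ for the optima on $\M_L$. The quantities $h_\pm$ and
$\Delta$ continue to refer to $\M$. For $\omega\in\M$, let
$R(\omega)=(v-W)/(1-q)$, and let $R^*=\max_\M R$.

\begin{theorem}\label{thm:long}
Fix any informative signal. Suppose that $R^*>Wh_-$, and that all items of
largest span in $\M$ have the same value; let $R^\circ$ be $R$ at these items.
Then $S_L^*/L\to R^*-Wh_-$ as $L\to\infty$. Moreover, any accepted feeds $\pi_L$
on $\M_L$ with $T(\pi_L)\ge T_L^*-o(L)$ satisfy
\[
\frac{S_L^*-S(\pi_L)}{L}\ \longrightarrow\
\min\bigl\{\,W\Delta+(R^*-R^\circ),\ \ R^*-Wh_-\bigr\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app}. The term $W\Delta$ is the cost of variation
in moreishness, and $R^*-R^\circ$ is the cost of preferring span to value. The two
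costs add until the user has nothing left. The limit is the same for every
informative signal.

\section{Related Work}

The user model, the notion of a content manifold, and the two reasons for
misalignment are due to KMR~\cite{kmr}, which is the closest earlier work. They
also show by example that engagement maximization can drive utility to zero.
Later papers take their premise in other directions. Agarwal et
al.~\cite{agarwal} infer utility from the times at which users return. Anwar et
al.~\cite{anwar} design recommendations for users who choose among tempting
items. Shirali~\cite{shirali} asks how much foresight users need in order to
steer an algorithm that learns their type. We know of no earlier extension of
KMR's characterization to adaptive feeds.

Dynamic conflicts involving engagement have been studied in other models. Besbes
et al.~\cite{besbes} compare engagement and utility when the platform can explore
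niche content, and Calvano et al.~\cite{calvano} study revenue when users may
disengage. H\'ebert and Zhong~\cite{hebert} consider a principal who controls the
flow of information to prolong an agent's attention. Our platform's problem is
also related to planning with participation constraints~\cite{zhang}, though here
the state is hidden and the user is sometimes unable to leave.

Several of our tools are standard. Lemma~\ref{lem:hull} is an occupation-measure
argument of the kind used for constrained Markov decision
processes~\cite{altman}, and Lemma~\ref{lem:tel} is the identity of~\cite{kl}.
The recursion for the odds in Proposition~\ref{prop:test} is a version of
Shiryaev's~\cite{shiryaev}, adjusted for users who leave. The logarithmic
detection delay in Appendix~\ref{app} is familiar from the same literature.

\section{Conclusion}

A feed that adapts can treat a user who is done differently from one who is
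interested, and for a user who is done, engagement and utility are directly
opposed. Above the threshold $\kappa p\ge q$ of Theorem~\ref{thm:main}, the
platform can become arbitrarily confident that it faces such a user. Any variation
in moreishness then separates the two objectives.

Two questions remain. The first is an explicit criterion below the threshold when
span also varies, where the tests of Proposition~\ref{prop:test} need not meet.
The second is the long-session loss for a platform with no signal, which
Theorem~\ref{thm:long} does not cover.

\begin{thebibliography}{99}
\bibitem{agarwal} A.~Agarwal, N.~Usunier, A.~Lazaric, and M.~Nickel. System-2
recommenders: Disentangling utility and engagement in recommendation systems via
temporal point-processes. \emph{ACM FAccT}, 2024.
\bibitem{altman} E.~Altman. \emph{Constrained Markov Decision Processes}. Chapman
\& Hall/CRC, 1999.
\bibitem{anwar} M.~S.~Anwar, P.~S.~Dhillon, and G.~Schoenebeck. Recommendation
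and temptation. \emph{ACM RecSys}, 2025.
\bibitem{besbes} O.~Besbes, Y.~Kanoria, and A.~Kumar. The fault in our
recommendations: On the perils of optimizing the measurable. arXiv:2405.03948,
2024.
\bibitem{calvano} E.~Calvano, N.~Haghtalab, E.~Vitercik, and E.~Zhao. Algorithmic
content selection and the impact of user disengagement. arXiv:2410.13108, 2024.
\bibitem{hebert} B.~H\'ebert and W.~Zhong. Engagement maximization.
arXiv:2207.00685, 2022.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded
random variables. \emph{Journal of the American Statistical Association},
58:13--30, 1963.
\bibitem{kl} S.~Kakade and J.~Langford. Approximately optimal approximate
reinforcement learning. \emph{ICML}, 2002.
\bibitem{kmr} J.~Kleinberg, S.~Mullainathan, and M.~Raghavan. The challenge of
understanding what users want: Inconsistent preferences and engagement
optimization. \emph{Management Science}, 70(9):6336--6355, 2024. Theorem numbers
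refer to arXiv:2202.11776.
\bibitem{shirali} A.~Shirali. The burden of interactive alignment with
inconsistent preferences. arXiv:2510.16368, 2025.
\bibitem{shiryaev} A.~N.~Shiryaev. On optimum methods in quickest detection
problems. \emph{Theory of Probability and Its Applications}, 8:22--46, 1963.
\bibitem{zhang} H.~Zhang, Y.~Cheng, and V.~Conitzer. Efficient algorithms for
planning with participation constraints. \emph{ACM EC}, 2022.
\end{thebibliography}

\appendix
\section{Deferred Proof}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Let $K_\infty$ be the convex hull of the points
\[
\Bigl(\frac1{1-q}+h,\ R(\omega)-Wh\Bigr),\qquad \omega\in\M,\ h\in[h_-,h_+],
\]
and let $K_\infty^+$ be its part with nonnegative second coordinate. Moreishness
on $\M_L$ is $1-O(1/L)$. So by Lemma~\ref{lem:hull}, for any sequence of feeds,
every limit point of $(T,S)/L$ has the form $mP$ with $m\in[0,1]$ and
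$P\in K_\infty$.

\xhdr{Approaching a point of $K_\infty$}
Fix $P\in K_\infty$ with positive second coordinate. We construct feeds with
payoff $LP+O(\log L)$. Write
\[
P=\sum_i\lambda_i\Bigl(\frac1{1-q_i},\,R(\omega_i)\Bigr)+h\,(1,-W),
\]
with finitely many convex weights $\lambda_i$ and with $h\in[h_-,h_+]$. Let
$\xi_1$ be the distribution that picks the slowed-down version of $\omega_i$ with
probability proportional to $\lambda_i/(1-q_i)$. Let $\xi_0$ mix the least and
most moreish items of $\M_L$ so that the mean of $1-p$ is $1/(Lh)$.

Imagine drawing item $t$ from $\xi_{I_t}$ for a steady user. The continuation
payoff of a user who is done would be $V_0=Lh(1,-W)$. By the calculation in the
proof of Theorem~\ref{thm:exact}, that of an interested user would be
$V_1=LP+O(1)$. Use these vectors in Lemma~\ref{lem:tel}. Then $A_j$ has mean zero
under $\xi_j$, for $j=0,1$. Also $A_j(\omega)=O(1)$ uniformly on $\M_L$, because
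$V_0$ and $V_1$ are $O(L)$ while $1-p$ and $1-q$ are at most $1/L$.

The actual feed guesses the state. Choose a set $E$ with
$\delta=|\nu_0(E)-\nu_1(E)|>0$, and put $w=\lceil2\delta^{-2}\ln(4L)\rceil$. At a
step $t\ge w$, guess the state $j$ for which $\nu_j(E)$ is closest to the fraction
of the last $w$ signals that lie in $E$. At earlier steps, guess $j=1$. In either
case, draw the item from $\xi_j$.

Start a steady user from any history at which they are interested. By
Lemma~\ref{lem:tel}, their payoff differs from $V_1$ by at most a constant times
the expected number of wrong guesses. We bound this number. Count as wrong the
first $w$ steps after the starting history, and the first $w$ steps after the
user becomes done. At any other step $t$, the last $w$ signals all come after the
starting history and from a single state.

Draw in advance two independent i.i.d.\ sequences $X^0_s\sim\nu_0$ and
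$X^1_s\sim\nu_1$, and set $X_s=X_s^{I_s}$. A wrong guess at such a step $t$
requires that, in one of these sequences, the frequency of $E$ over
$s=t-w+1,\dots,t$ differ from its mean by at least $\delta/2$. Hoeffding's
inequality~\cite{hoeffding} says that the average of $w$ independent indicators
differs from its mean by at least $\theta$ with probability at most
$2e^{-2w\theta^2}$. So this event has probability at most
$4e^{-w\delta^2/2}\le1/L$. It is independent of whether item $t-w$ is consumed.
Since the expected session length is $O(L)$, these steps contribute $O(1)$ wrong
guesses in expectation.

Steady behavior therefore has payoff $LP+O(\log L)$, uniformly over starting
histories. For large $L$ its utility is positive from all of them. So the user is
steady, and the feed has the claimed payoff.

\xhdr{Passing to the limit}
The largest second coordinate in $K_\infty$ is $R^*-Wh_->0$. By the two steps
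above, $S_L^*/L\to R^*-Wh_-$. By convexity, points with positive second
coordinate are dense in $K_\infty^+$. Hence $\liminf T_L^*/L\ge T_\infty$, where
$T_\infty>0$ is the largest first coordinate in $K_\infty^+$.

Let $mP$ be a limit point of $(T(\pi_L),S(\pi_L))/L$. Its first coordinate is at
least $T_\infty$ and its second is nonnegative. So $m>0$ and $P\in K_\infty^+$. It
follows that $m=1$ and that $P$ is a rightmost point of $K_\infty^+$.

The set $K_\infty$ has a unique rightmost point, whose second coordinate is
$R^\circ-Wh_+$. If this number is nonnegative, then $P$ is that point. Otherwise
$P$ has second coordinate zero, as at the end of the proof of
Theorem~\ref{thm:exact}. Thus $S(\pi_L)/L\to\max\{0,R^\circ-Wh_+\}$. Subtracting
this from $R^*-Wh_-$ gives the stated limit.
\end{proof}

\end{document}
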